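\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\|#1\|_{\Sigma}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\sign}{sign}

\title{Reusing Gaussian Data is Expensive\\ Exactly When the Covariance is Unknown}
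\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples from a $d$-dimensional Gaussian are needed to estimate, to within error $\alpha$, the means of $k$ adaptively chosen linear statistics of variance at most one. If the covariance is known up to a factor $\kappa$, then up to factors polylogarithmic in $k/\alpha$ the answer is
\[
\frac1{\alpha^2}+\min\left\{\frac{\sqrt k}{\alpha},\ \frac{\sqrt\kappa}{\alpha^2},\ \frac{\sqrt{d\log 2\kappa}}{\alpha},\ d\right\}.
\]
Adaptivity is therefore almost free when the covariance is known. When the covariance is arbitrary and $\alpha$ is a small constant, $O(d^2)$ queries force $\Omega(d)$ samples, as many as it takes to estimate the mean in all directions at once. The lower bound is unconditional and applies to every mechanism, whereas the earlier lower bound for Gaussian queries applies to mechanisms that add noise to empirical answers. It also holds for estimating the probabilities of adaptively chosen halfspaces.
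\end{abstract}

\section{Introduction}

A dataset is rarely consulted only once. Analysts choose each question after seeing the answers to the previous ones, so later questions depend on the sample and the usual guarantees against overfitting no longer apply. Adaptive data analysis~\cite{DFH15,HU14} studies mechanisms that stand between the analyst and the sample and keep every answer close to its population value.

In the worst case this protection is expensive. At constant accuracy, $k$ adaptive queries need about $\sqrt k$ samples~\cite{SU15,BNS16}, while $\log k$ samples suffice for queries fixed in advance. The known hard instances use discrete populations and specially encoded queries. It is natural to ask whether the same cost appears in the basic models of statistics, and if so, which feature of the model causes it.

\paragraph{Gaussian linear queries.}
We study the simplest such model. The data are drawn from $\cN(\mu,\Sigma)$ on $\R^d$, and each query asks for the mean of a linear statistic $\ip vX$ of variance at most one. Jointly Gaussian queries of bounded variance were studied by Russo and Zou~\cite{RZ16} and by Wang, Lei, and Fienberg~\cite{WLF16}. The latter showed that $\sqrt k/\alpha^2$ samples are necessary and sufficient for noise-adding mechanisms, provided the class of queries is rich enough. They asked what happens for classes that lie between this extreme and the regime of uniform convergence, such as linear queries in a given dimension. Their bound also leaves open what other mechanisms can achieve.

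\paragraph{Summary of our contributions.}
We answer both questions for linear queries, up to logarithmic factors. The answer is governed by how well the mechanism knows the covariance, even though no query asks about the covariance. Table~\ref{tab} shows the three regimes that arise when the number of queries is large.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
\hline
Uncertainty $\kappa$ about $\Sigma$ & Sample complexity & What limits the analyst\\
\hline
$1\le\kappa\le\alpha^2d$ & $\tilde\Theta(\sqrt\kappa/\alpha^2)$ & Size of the unknown correlations\\
$\alpha^2d\le\kappa\le e^{\alpha^2d}$ & $\tilde\Theta(\sqrt{d\log\kappa}/\alpha)$ & Number of coordinates and scales\\
$e^{\alpha^2d}\le\kappa\le\infty$ & $\tilde\Theta(d)$ & The sample reveals $\Sigma$\\
\hline
\end{tabular}
\caption{Sample complexity when $d\ge2/\alpha^2$ and $k\ge\alpha^2d^2$. Uniform convergence gives $O(d/\alpha^2)$ in every row.}
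\label{tab}
\end{table}

\subsection{Our results}

Write $\sn v=\sqrt{v^\top\Sigma v}$. For $\kappa\in[1,\infty)$, let $\cG(d,\kappa)$ be the set of distributions $\cN(\mu,\Sigma)$ with $\mu\in\R^d$ and $I\preceq\Sigma\preceq\kappa I$. After a linear change of variables, this covers any situation in which $\Sigma$ is known up to a factor $\kappa$. Let $\cG(d,\infty)$ be the set of all Gaussians on $\R^d$.

\begin{definition}[Adaptive sample complexity]
A mechanism receives $n$ independent samples from $\cN(\mu,\Sigma)$. In each round $t\in[k]$, an analyst submits a vector $v_t$ with $\sn{v_t}\le1$, and the mechanism returns $a_t\in\R$. The analyst may know $(\mu,\Sigma)$, but sees the samples only through the answers. The mechanism is \emph{$(\alpha,\beta)$-accurate} on $\cG(d,\kappa)$ if, for every distribution in $\cG(d,\kappa)$ and every analyst,
\[
\Pr\Big[\max_{t\in[k]}|a_t-\ip{v_t}\mu|\le\alpha\Big]\ge1-\beta .
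\]
We let $n^*(k,d,\kappa,\alpha)$ be the least $n$ for which an $(\alpha,1/10)$-accurate mechanism exists.
\end{definition}

Throughout, $\tilde O$ and $\tilde\Theta$ hide only powers of $\log(2k/\alpha\beta)$. In particular, they hide no dependence on $d$ or $\kappa$. We let $\alpha_0=1/60000$; no constants have been optimized.

\begin{theorem}\label{thm:main}
For all $k,d\in\mathbb N$, $\kappa\in[1,\infty]$ and $0<\alpha\le\alpha_0$,
\begin{equation}\label{eq:main}
n^*(k,d,\kappa,\alpha)=\tilde\Theta\left(\frac1{\alpha^2}+\min\left\{\frac{\sqrt k}{\alpha},\ \frac{\sqrt\kappa}{\alpha^2},\ \frac{\sqrt{d\log2\kappa}}{\alpha},\ d\right\}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:lb} and~\ref{thm:ub} below.

\paragraph{Lower bound.}
Theorem~\ref{thm:lb} loses no logarithmic factor in the first, second and fourth terms of the minimum. For unrestricted covariance it gives
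\[
n^*(k,d,\infty,\alpha)=\Omega\big(\min\{\sqrt k/\alpha,\ d\}\big).
\]
Thus $O(\alpha^2n^2)$ linear queries defeat every mechanism with $n\ge1/\alpha^2$ samples, already in dimension $O(n)$. We know of no earlier lower bound for Gaussian populations that is polynomial in $k$ and holds for all mechanisms.

\paragraph{Upper bound.}
Theorem~\ref{thm:ub} shows that $\tilde O(\sqrt\kappa/\alpha^2)$ samples suffice in every dimension, with only a polylogarithmic dependence on $k$. The lower bound shows that the square root of $\kappa$ is optimal. A mechanism that is told $\Sigma$ has $\kappa=1$. So at constant accuracy and in high dimension, withholding the covariance raises the sample complexity from $\mathrm{polylog}(k)$ to $\tilde\Theta(\sqrt k)$.

\paragraph{Halfspace queries.}
The lower bound also applies to estimating the probabilities of adaptively chosen halfspaces (Remark~\ref{rem:half}), as when a holdout set is reused to evaluate linear classifiers. At small constant accuracy, uniform convergence solves this problem with $O(d)$ samples. Our result shows that once $k\ge d^2$, no mechanism improves on this by more than a constant factor, even if the population is promised to be Gaussian.

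\subsection{Our techniques}

\paragraph{Lower bound.}
The hard population is a linear model. A record consists of covariates $g\sim\cN(0,I_r)$, with $r\approx2n$, and responses $y_t=\nu_t+\ip{\gamma_t}g$. The unknown slopes $\gamma_t$ are part of the covariance. The $t$-th query is the residual $y_t-\ip{\gamma_t-w_t}g$ for a random perturbation $w_t$. It has mean $\nu_t$ and variance $\|w_t\|^2$.

Since $r>n$, some vector $h$ has inner product $1$ with every covariate vector in the sample. Adding $x$ to $\nu_t$ and subtracting $xh$ from both $\gamma_t$ and $w_t$ changes nothing that the mechanism sees. The mechanism can locate $\nu_t$ only by relying on $\ip h{w_t}$ being small, and this forces its answer to correlate with $\ip h{w_t}$. A signed sum of the perturbations therefore drifts along $h$.

A mechanism could try to bury this drift under a larger one in another direction. To prevent that, the analyst adds to each $w_t$ a random multiple of the current sum. This masks the component of the perturbation along the sum, so the mechanism cannot make the sum grow quickly. After about $\alpha^2n^2$ rounds, the forced drift along $h$ would exceed the length of the sum, which is impossible.

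\subparagraph{Dependence on $\kappa$ and $d$.}
The entries of the slopes need only be of order $\alpha$, so $T$ rounds fit in a covariance of norm about $\alpha^2(T+r)$. This gives the term $\sqrt\kappa/\alpha^2$. When $T$ exceeds $d$, we store several responses in one coordinate at geometrically separated scales. This gives the terms $\sqrt{d\log2\kappa}/\alpha$ and $d$.

\paragraph{Upper bound.}
We split the sample into logarithmically many blocks with means $Y_1,\dots,Y_{L+1}$. For each $\ell$, an online learner learns $Y_{\ell+1}-Y_\ell$ along the queries asked so far. Adding the learned differences to $Y_1$ imitates $Y_{L+1}$ while revealing very little about it. The blocks are accessed only through noisy threshold tests, and we show that each learner needs at most half the update budget of the one before it.

Two further ideas give the tight dependence on the covariance. First, in the analysis we write a block mean as a sum of small independent Gaussian pieces, possibly many more than there are samples in the block. The pieces are so small that the tests barely notice any one of them. The bias of a block of $m$ samples after $M$ updates is then about $\sqrt M/(m\alpha)$, even when this is far larger than one. This yields $\sqrt\kappa$, where a description-length argument would yield $\kappa$.

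Second, the learners need an inner product that matches $\Sigma$ only up to a constant factor, and only on the vectors that actually arise. An empirical covariance that is itself kept behind the tests has this property, even if its rank is far below $d$.

\subsection{Related work}

\paragraph{Adaptive statistical queries.}
For bounded queries over a finite universe $U$, differential privacy gives $\tilde O(\sqrt k/\alpha^2)$ samples~\cite{DFH15,BNS16}. Interactive fingerprinting codes show that roughly $\min\{\sqrt k,\sqrt{\log|U|}\}/\alpha$ are necessary~\cite{HU14,SU15}. The matching rate $\min\{\sqrt k,\sqrt{\log|U|}\}/\alpha+1/\alpha^2$ is the subject of recent work by Gribelyuk et al.~\cite{GLL26}. The first and third terms of our minimum have this form, since a discretized Gaussian has $\log|U|\approx d\log2\kappa$. We do not regard these two upper bounds as the main novelty here, and we prove them directly because our queries and domain are unbounded. Results for general bounded queries give neither the dependence on $\sqrt\kappa$ nor a lower bound for Gaussian populations.

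\paragraph{Gaussian and low-variance queries.}
The closest model to ours is that of \cite{RZ16,WLF16}, which measures expected squared error. The lower bound of \cite{WLF16} concerns mechanisms that release the empirical value plus noise from a declared distribution. Our mechanisms are not of this form, and Theorem~\ref{thm:main} shows that $\sqrt k/\alpha^2$ is not the optimal rate among all mechanisms. Feldman and Steinke~\cite{FS17} obtain error that scales with the standard deviation of the query, from a number of samples that grows as $\sqrt k$. Elder~\cite{Eld16} and Nissim, Stemmer, and Tsfadia~\cite{NST23} study analysts who do not know the population. Elder observes that the posterior mean attains the non-adaptive rate for a spherical Gaussian with a shared Gaussian prior. We work in the standard model, and the analyst in our lower bound does use its knowledge of the population.

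\paragraph{Fingerprinting lower bounds.}
The step in which accuracy forces a correlation is a version of the fingerprinting lemma~\cite{BUV14,DSSUV15}, in the score form of~\cite{CWZ23}. Our slopes play the role of the one-time pads that hide queries in~\cite{HU14,SU15}. They hide only partially, which is what keeps $\kappa$ small. The device of hiding structure in a random low-rank covariance whose rank exceeds the sample size appears in the lower bound of Gaucher et al.~\cite{GLSUZ26} for private mean estimation.

\paragraph{Sparse testing and recursive correction.}
Checking the guesses of an online learner with noisy threshold tests goes back to~\cite{DNRRV09,RR10,HR10}. Lemma~\ref{lem:stab} is a second-moment version of the target-charging analysis of Cohen and Lyu~\cite{CL23}. Our hierarchy of learners follows the estimator--corrector--learner framework developed for robust streaming in~\cite{GLW26}.

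\section{Lower bound for adaptive queries with unknown covariance}

This section proves the lower bound in Theorem~\ref{thm:main}, in the following slightly stronger form.

\begin{theorem}[Lower bound]\label{thm:lb}
There is a constant $c>0$ such that for all $k,d\in\mathbb N$, $\kappa\in[1,\infty]$ and $0<\alpha\le\alpha_0$,
\[
n^*(k,d,\kappa,\alpha)\ge c\left(\frac1{\alpha^2}+\min\left\{\frac{\sqrt k}\alpha,\ \frac{\sqrt\kappa}{\alpha^2},\ \frac1\alpha\sqrt{d\Big(1+\frac{\log\kappa}{\log(k/\alpha)}\Big)},\ d\right\}\right).
\]
\end{theorem}

The proof goes through a game in which a player has to guess the signs of the intercepts in a sequence of linear models.

\begin{definition}[Intercept game]\label{def:game}
Fix $n,T\in\mathbb N$ and $\tau>0$. Set $r=2n+1$, $\rho=150\tau$ and $\omega=1/(8\sqrt r)$. Draw a matrix $G\in\R^{n\times r}$ with standard Gaussian entries and, for each $t\in[T]$,
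\[
\nu_t\sim\cN(0,\tau^2),\qquad\gamma_t\sim\cN(0,\rho^2I_r),\qquad\xi_t\sim\cN(0,\omega^2I_r),\qquad\theta_t\sim\mathrm{Unif}[-\rho,\rho],
\]
all independently. At the start, the player receives $G$ and the vectors $z_t=\nu_t\one+G\gamma_t$ for all $t\in[T]$. Let $s_0=0$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Let $\hat s_{t-1}=s_{t-1}/\|s_{t-1}\|$, or $0$ if $s_{t-1}=0$. Let $w_t=\xi_t+\theta_t\hat s_{t-1}$. The player receives $u_t=w_t-\gamma_t$.
\item The player outputs $b_t\in\{\pm1\}$.
\item The player is told $\nu_t$ and $\gamma_t$, and we set $s_t=s_{t-1}+b_t\xi_t$.
\end{enumerate}
A possibly randomized player is \emph{successful} if $\Pr[b_t\ne\sign(\nu_t)]\le1/7$ for every $t\in[T]$.
\end{definition}

No player can keep this up for long.

\begin{theorem}[Lower bound for the intercept game]\label{thm:game}
If there is a successful player, then $T\le9\rho^2r^2$.
\end{theorem}

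On the other hand, an accurate mechanism yields a successful player whenever the game fits inside $\cG(d,\kappa)$. Below, $p$ is the number of response coordinates and $J$ is the number of scales in each.

\begin{lemma}[From mechanisms to players]\label{lem:red}
Let $\alpha\le\alpha_0$, $n\ge12$, $\tau=100\alpha$ and $B=200\sqrt r$. Suppose that $T,p,J\in\mathbb N$ satisfy $T\le\min\{k,r^2,pJ\}$ and $r+p\le d$, and that
\begin{equation}\label{eq:kappa}
\kappa\ge17B^{2(J-1)}\big(1+8\rho\sqrt r+2\rho\sqrt T\big)^2 .
\end{equation}
If some mechanism with $n$ samples is $(\alpha,1/10)$-accurate on $\cG(d,\kappa)$ for $k$ queries, then the intercept game with parameters $(n,T,\tau)$ has a successful player.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Consider an $(\alpha,1/10)$-accurate mechanism with $n$ samples. The query $e_1$ distinguishes $\cN(\frac32\alpha e_1,I)$ from $\cN(-\frac32\alpha e_1,I)$ with error probability at most $1/10$. Pinsker's inequality gives $\frac32\alpha\sqrt n\ge0.8$, so
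\begin{equation}\label{eq:static}
n\ge1/(4\alpha^2).
\end{equation}
It remains to show that $n$ is at least a constant times one of the four terms in the minimum.

Set $\tau=100\alpha$, so that $\rho=15000\alpha\le1/4$, and let $T=\lfloor9\rho^2r^2\rfloor+1$. Then $T\le r^2$, and by \eqref{eq:static} we have $n\ge12$ and $\alpha^2n^2\le T=O(\alpha^2n^2)$. If $T>k$, then $n=\Omega(\sqrt k/\alpha)$. If $r>d/2$, then $n\ge d/6$.

Otherwise, let $p=\lfloor d/2\rfloor\ge d/3$ and $J=\lceil T/p\rceil$. By Theorem~\ref{thm:game} there is no successful player, so by Lemma~\ref{lem:red} condition \eqref{eq:kappa} fails. Since $1+\alpha^2n=O(\alpha^4n^2)$ by \eqref{eq:static}, this means that
\[
\kappa\le CB^{2(J-1)}\alpha^4n^2
\]
for an absolute constant $C$. If $J=1$, then $n=\Omega(\sqrt\kappa/\alpha^2)$.

Suppose that $J\ge2$. From $T\le k$ we get $n\le\sqrt k/\alpha$, so the last display gives $\log\kappa=O(J\log(k/\alpha))$. Hence $J=\Omega(1+\log\kappa/\log(k/\alpha))$. Moreover $T>(J-1)p\ge Jd/6$. Therefore $n=\Omega(\sqrt T/\alpha)=\Omega(\sqrt{Jd}/\alpha)$, which is at least a constant times the third term.
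\end{proof}

We prove Lemma~\ref{lem:red} in Section~\ref{sec:red} and Theorem~\ref{thm:game} in Section~\ref{sec:game}.

\subsection{Reduction from the intercept game}\label{sec:red}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Identify round $t=(j-1)p+i$ with the pair $(i,j)\in[p]\times[J]$. Set $\nu_t=0$ and $\gamma_t=0$ for $T<t\le pJ$. Let $D=B^{J-1}(1+4\rho\sqrt r)$.

\medskip\noindent\emph{The population.}
For independent $g\sim\cN(0,I_r)$ and $\zeta\sim\cN(0,I_d)$, let
\[
X=4\,(Dg,\ y,\ 0)+\zeta\ \in\R^r\times\R^p\times\R^{d-r-p},
\qquad
y_i=\sum_{j=1}^JB^{J-j}\big(\nu_{i,j}+\ip{\gamma_{i,j}}g\big).
\]
Given all the $\nu_t$ and $\gamma_t$, the vector $X$ has a Gaussian law $\cN(\mu,\Sigma)$ with $\Sigma=I+16AA^\top$. Here $A$ stacks $DI_r$, the matrix $\sum_jB^{J-j}\Gamma_j$, and a zero block, where $\Gamma_j\in\R^{p\times r}$ has rows $\gamma_{1,j},\dots,\gamma_{p,j}$.

\medskip\noindent\emph{The player.}
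The player forms $n$ samples of $X$ and gives them to the mechanism. It uses the rows of $G$ as the covariates $g$, reads the values $\nu_t+\ip{\gamma_t}g$ from $z_t$, and draws the noise $\zeta$ itself. In round $t=(i,j)$ it submits
\[
v_t=\frac14\bigg(\frac1D\Big(u_t-\sum_{j'<j}B^{j-j'}\gamma_{i,j'}\Big),\ B^{j-J}e_i,\ 0\bigg).
\]
On receiving $a_t$ it outputs $b_t=\sign(a_t-c_t)$, where $c_t=\sum_{j'<j}B^{j-j'}\nu_{i,j'}$ and $\sign(0)=1$. These quantities involve only $u_t$ and parameters revealed in earlier rounds. Since $u_t=w_t-\gamma_{i,j}$, the slopes at scales $j'\le j$ cancel, and
\begin{equation}\label{eq:query}
\ip{v_t}X=c_t+\nu_t+\sum_{j'>j}B^{j-j'}\nu_{i,j'}+\Big\langle w_t+\sum_{j'>j}B^{j-j'}\gamma_{i,j'},\ g\Big\rangle+\ip{v_t}\zeta .
\end{equation}

\medskip\noindent\emph{The population and the queries are admissible.}
Let $\Gamma\in\R^{T\times r}$ have rows $\gamma_1,\dots,\gamma_T$. Let $\cE$ be the event that $\op\Gamma\le\rho(\sqrt T+2\sqrt r)$ and that, for all $t$,
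\[
\|\xi_t\|\le1/4,\qquad\|\gamma_t\|\le2\rho\sqrt r,\qquad|\nu_t|\le\tau\sqrt r .
\]
By Fact~\ref{fact:tails}, $\cE$ fails with probability at most $(4T+1)e^{-r/2}\le5r^2e^{-r/2}\le1/50$, because $r\ge25$.

Assume $\cE$. We use the bounds $\sum_{j'>j}B^{j-j'}\le2/B$ and $\sum_{j'\le j}B^{j-j'}\le2B^{J-1}$. First, $\op{\Gamma_j}\le\op\Gamma$ for every $j$, so
\[
\op A\le D+2B^{J-1}\op\Gamma\le B^{J-1}\big(1+8\rho\sqrt r+2\rho\sqrt T\big).
\]
By \eqref{eq:kappa}, this gives $I\preceq\Sigma\preceq\kappa I$.

Second, whatever the earlier answers were, $\|w_t\|\le1/4+\rho\le1/2$. Hence
\[
\Big\|u_t-\sum_{j'<j}B^{j-j'}\gamma_{i,j'}\Big\|=\Big\|w_t-\sum_{j'\le j}B^{j-j'}\gamma_{i,j'}\Big\|\le D,
\]
and so $\|v_t\|^2\le1/8$. Now \eqref{eq:query} gives
\begin{equation}\label{eq:legal}
\sn{v_t}^2\le\Big(\frac12+\frac{4\rho\sqrt r}B\Big)^2+\frac18\le1,
\qquad
|\ip{v_t}\mu-c_t-\nu_t|\le\frac{2\tau\sqrt r}B=\alpha .
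\end{equation}

\medskip\noindent\emph{The player succeeds.}
Condition on any value of $(\nu_t,\gamma_t,\xi_t,\theta_t)_{t\in[T]}$ in $\cE$. The samples are then independent draws from a fixed member of $\cG(d,\kappa)$. Each $v_t$ is a fixed function of $a_1,\dots,a_{t-1}$ and has $\sn{v_t}\le1$. So all answers are within $\alpha$ with probability at least $9/10$. In that case \eqref{eq:legal} shows that $b_t=\sign(\nu_t)$ whenever $|\nu_t|>2\alpha$. Therefore
\[
\Pr[b_t\ne\sign(\nu_t)]\le\frac1{50}+\frac1{10}+\frac{4\alpha}{\tau\sqrt{2\pi}}<\frac17 .\qedhere
\]
\end{proof}

\begin{remark}[Halfspace queries]\label{rem:half}
Both this reduction and \eqref{eq:static} use the mechanism for one purpose. They ask for the sign of $\ip v\mu-c$, for a threshold $c$ that is available when the query is made, and need it to be right only when $|\ip v\mu-c|>\alpha$. Since $\sn v\le1$, in that case $\Pr[\ip vX\ge c]-1/2$ has the same sign and exceeds $\alpha/3$ in absolute value. So Theorem~\ref{thm:lb} also holds for mechanisms that estimate the probabilities of $k$ adaptively chosen halfspaces to within $\alpha/3$.
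\end{remark}

\subsection{Intercept game lower bound}\label{sec:game}

Almost surely $GG^\top$ is invertible. Let $h=G^\top(GG^\top)^{-1}\one$, so that $Gh=\one$. By Fact~\ref{fact:wishart},
\[
\E\|h\|^2=\one^\top\E[(GG^\top)^{-1}]\one=\frac n{r-n-1}=1 .
\]
The first claim says that a successful player pushes $s_t$ along $h$.

\begin{claim}[Drift along $h$]\label{cl:drift}
For a successful player and every $t$, we have $\E[b_t\ip h{\xi_t}]\ge5\omega^2/\rho$.
\end{claim}

\begin{proof}
Condition on $G$, on $\theta_t$, on the random parameters of all other rounds, and on the player's coins. The only remaining randomness is the centered Gaussian vector $Z=(\nu_t,\gamma_t,\xi_t)$. Let $V$ be its covariance matrix, and let $e=(1,-h,-h)$.

Translating $Z$ by a multiple of $e$ leaves $z_t$ unchanged, because $Gh=\one$. It therefore leaves the first $t-1$ rounds unchanged, and with them $s_{t-1}$. It also leaves $u_t=\xi_t-\gamma_t+\theta_t\hat s_{t-1}$ unchanged. So $b_t$ is invariant under these translations.

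Consider
\[
S=e^\top V^{-1}Z=\frac{\nu_t}{\tau^2}-\frac{\ip h{\gamma_t}}{\rho^2}-\frac{\ip h{\xi_t}}{\omega^2}.
\]
The vector $Z-eS/(e^\top V^{-1}e)$ is uncorrelated with $S$, and hence independent of it. By the invariance, this vector determines $b_t$. Thus $\E[b_tS]=0$. Removing the conditioning gives
\[
\frac{\E[b_t\ip h{\xi_t}]}{\omega^2}=\frac{\E[b_t\nu_t]}{\tau^2}-\frac{\E[b_t\ip h{\gamma_t}]}{\rho^2}.
\]
By Cauchy--Schwarz, $\E|\ip h{\gamma_t}|\le\rho$ and
\[
\E[b_t\nu_t]=\E|\nu_t|-2\E\big[|\nu_t|\,;\,b_t\ne\sign(\nu_t)\big]\ge\tau\Big(\sqrt{2/\pi}-2/\sqrt7\Big)\ge\frac\tau{25}.
\]
Since $1/(25\tau)=6/\rho$, the claim follows.
\end{proof}

The second claim says that no player can push $s_t$ very hard along its own direction.

\begin{claim}[Drift along $s_{t-1}$]\label{cl:self}
For every player and every $t$, we have $\E[b_t\ip{s_{t-1}}{\xi_t}]\le(\omega^2/\rho)\,\E\|s_{t-1}\|$.
\end{claim}

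\begin{proof}
Condition on all the randomness except $(\xi_t,\theta_t)$. This fixes $s_{t-1}$, which we may assume is nonzero. Condition also on the component of $\xi_t$ orthogonal to $s_{t-1}$. What remains is $x=\ip{\hat s_{t-1}}{\xi_t}\sim\cN(0,\omega^2)$ and the independent variable $\theta_t$.

The player sees these two variables only through their sum, so $b_t=\psi(x+\theta_t)$ for some function $\psi$ with $|\psi|\le1$. The average $\bar\psi(x)=\frac1{2\rho}\int_{x-\rho}^{x+\rho}\psi$ is $(1/\rho)$-Lipschitz. Hence
\[
\E[b_tx]=\E\big[x(\bar\psi(x)-\bar\psi(0))\big]\le\omega^2/\rho .
\]
Multiply by $\|s_{t-1}\|$ and remove the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $F=\max_{t\le T}(\E\|s_t\|^2)^{1/2}$, which is finite. We have
\[
\|s_t\|^2=\|s_{t-1}\|^2+2b_t\ip{s_{t-1}}{\xi_t}+\|\xi_t\|^2 .
\]
Summing and applying Claim~\ref{cl:self} gives $F^2\le2T\omega^2F/\rho+Tr\omega^2$. Hence $F\le2T\omega^2/\rho+\omega\sqrt{Tr}$.

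On the other hand, Cauchy--Schwarz, $\E\|h\|^2=1$ and Claim~\ref{cl:drift} give
\[
F\ge\E\ip h{s_T}\ge5T\omega^2/\rho .
\]
Together these yield $3T\omega^2/\rho\le\omega\sqrt{Tr}$. That is, $\sqrt T\le\rho\sqrt r/(3\omega)=8\rho r/3\le3\rho r$.
\end{proof}

\section{Upper bound for adaptive queries with unknown covariance}

This section gives mechanisms that match each term of the lower bound.

\begin{theorem}[Upper bound]\label{thm:ub}
For all $k,d\in\mathbb N$, $\kappa\in[1,\infty]$ and $\alpha,\beta\in(0,1)$, there is a mechanism that is $(\alpha,\beta)$-accurate on $\cG(d,\kappa)$ for $k$ queries, with sample size
\[
\tilde O\left(\frac1{\alpha^2}+\min\left\{\frac{\sqrt k}{\alpha},\ \frac{\sqrt\kappa}{\alpha^2},\ \frac{\sqrt{d\log2\kappa}}{\alpha},\ d\right\}\right).
\]
\end{theorem}

The answers are proposed by a simple procedure that holds a single sample. All the other samples are used only to check its proposals.

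\begin{definition}[Guesser]
A \emph{guesser} is a deterministic procedure that holds one sample $X_0\sim\cN(\mu,\Sigma)$. Given a query $v$, it proposes a number $a$. It then either moves to the next query, or receives a correction $b\in\{\pm1\}$ and proposes again. The correction is \emph{valid} if $b(\ip v\mu-a)\ge\alpha/4$.

The guesser has \emph{mistake bound $K$} if the following holds against every environment that asks at most $k$ queries with $\sn v\le1$ and sees $X_0$ only through the proposals. With probability at least $1-\beta/4$, either there are fewer than $K$ corrections in total, or one of the first $K$ is invalid.
\end{definition}

\begin{lemma}[Two guessers]\label{lem:guess}
On $\cG(d,\infty)$ there is a guesser with mistake bound $O(k\log(2k/\alpha\beta))$. On $\cG(d,\kappa)$ with $\kappa<\infty$ there is a guesser with mistake bound $O(d\log(2\kappa d/\alpha\beta))$.
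\end{lemma}

\begin{proposition}[From guessers to mechanisms]\label{prop:mech}
Given a guesser with mistake bound $K$, there is a mechanism that answers $k$ adaptive queries to within $\alpha$ with probability at least $1-\beta/2$, in each of the following cases.
\begin{enumerate}
\item[(a)] The mechanism is given an integer $Q\ge1$ and a matrix $H$ with $0\preceq H\preceq\Sigma\preceq Q^2H$.
\item[(b)] The mechanism is given nothing about $\Sigma$, and $Q=2+\lceil\alpha\sqrt K\rceil$.
\end{enumerate}
In both cases it uses $O\big(Q\alpha^{-2}\log^6(2kKQ/\alpha\beta)\big)$ samples.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We take the four terms in order.

Case (b) with the first guesser uses $\tilde O(1/\alpha^2+\sqrt k/\alpha)$ samples.

The second term matters only if $\kappa\le k$. Then case (a) with the first guesser, $H=I$ and $Q=\lceil\sqrt\kappa\rceil$ uses $\tilde O(\sqrt\kappa/\alpha^2)$ samples.

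The third term matters only if $d\log2\kappa\le k$. Then the second guesser has $K=\tilde O(d\log2\kappa)$, and case (b) uses $\tilde O(1/\alpha^2+\sqrt{d\log2\kappa}/\alpha)$ samples.

For the last term, note that $(X-X')/\sqrt2\sim\cN(0,\Sigma)$ for independent samples $X,X'$. Let $\hat\Sigma$ be the empirical second moment of $O(d+\log(2/\beta))$ such differences. By Fact~\ref{fact:tails}, $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $1-\beta/2$. Condition on $\hat\Sigma$, and apply case (a) to fresh samples with the first guesser, $H=\hat\Sigma/2$ and $Q=2$.
\end{proof}

Sections~\ref{sec:mech}--\ref{sec:acc} prove Proposition~\ref{prop:mech}, and Section~\ref{sec:guess} proves Lemma~\ref{lem:guess}.

\subsection{The mechanism}\label{sec:mech}

For a sufficiently large absolute constant $C$, set
\[
L=\max\Big\{1,\Big\lceil\log_2\frac KQ\Big\rceil\Big\},\quad
\delta=\frac\alpha{16L},\quad
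\lambda=\Big\lceil C\log\frac{2kKQ}{\alpha\beta}\Big\rceil,\quad
m=\Big\lceil\frac{16\lambda^3Q}{\delta^2}\Big\rceil .
\]
There are levels $\ell=0,\dots,L$, and level $\ell$ has budget $M_\ell=2^{L-\ell}Q$. Note that
\begin{equation}\label{eq:M0}
K\le M_0\le2\max\{K,Q\}.
\end{equation}
Let $Y_1,\dots,Y_{L+1}$ be the means of $L+1$ disjoint blocks of $m$ samples.

In case (b) we also construct $H$. Let $P=\lceil3L\lambda\sqrt{M_0}/\delta\rceil$. From differences of fresh samples, form independent vectors $Z_{j,i}\sim\cN(0,\Sigma)$ for $j\in[P]$ and $i\in[16\lambda]$, and set
\[
H_j=\frac1{32\lambda P}\sum_{i=1}^{16\lambda}Z_{j,i}Z_{j,i}^\top,\qquad H=\sum_{j=1}^PH_j .
\]
Since $L\le\lambda$, the blocks use $O(\lambda^6Q/\alpha^2)$ samples. In case (b) we have $M_0=O(K)$, so $H$ uses $32\lambda P=O(\lambda^4\sqrt K/\alpha)=O(\lambda^4Q/\alpha^2)$ more. This is the claimed sample size.

A \emph{test} on a value $y$ raises an \emph{alarm} with probability $1/(1+e^{-\lambda(y/\delta-2)})$, using fresh randomness. We call the test \emph{faulty} if it raises an alarm although $y\le\delta$, or raises none although $y\ge3\delta$. Given the past, a test is faulty with probability at most $e^{-\lambda}$.

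The routine $\mathsf{Check}(x,c)$ tests $x-c$ and returns $+1$ on an alarm. Otherwise it tests $-x-c$ and returns $-1$ on an alarm. Otherwise it returns $0$.

The mechanism keeps vectors $f_1,\dots,f_L\in\R^d$, initially zero. It handles a query $v$ as follows.
\begin{enumerate}
\item (Levels $1,\dots,L$.) For each $\ell\in[L]$: while $\mathsf{Check}(\ip v{Y_{\ell+1}-Y_\ell-Hf_\ell},0)$ returns some $b\ne0$, set $f_\ell\gets f_\ell+b\delta v$.
\item (Level $0$.) Let $\hat a=\ip v{Y_1+H\sum_\ell f_\ell}$, and let $a$ be the guesser's proposal. While $\mathsf{Check}(\hat a-a,\alpha/2)$ returns some $b\ne0$, send $b$ to the guesser and let $a$ be its new proposal.
\item Output $a$.
\end{enumerate}
If some level $\ell$ raises its $M_\ell$-th alarm, counted over all queries, the mechanism performs the corresponding update and then aborts.

\paragraph{Conventions for the analysis.}
Fix the population and the analyst's coins. In case (b), we also \emph{stop} the run as soon as an update makes $\sn{f_\ell}>1$. The real mechanism cannot do this, but we will show that with high probability it never happens, and then the two runs coincide. All probabilities below refer to the run with this stopping rule.

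The \emph{transcript} is the sequence of outcomes of all tests. Together with $X_0$, it determines the proposals, the queries, the vectors $f_\ell$, the level of each test, and the end of the run. The other samples affect only the values that are tested. Let $\cU$ be the set of all queries asked and all values taken by the vectors $f_\ell$. Both $|\cU|$ and the number of tests are at most $T_0=2k(L+1)+4M_0$.

\subsection{Stability of the tests}

The next lemma says that a small change to the tested values cannot make a very unlikely event likely. How small the change must be depends only on the number of alarms.

\begin{lemma}[Stability]\label{lem:stab}
Consider a finite binary tree whose internal nodes are tests and whose root-to-leaf paths are transcripts. Some nodes are marked, and every transcript has at most $M\ge1$ alarms at marked nodes. Let $y$ and $y'$ be two assignments of values to the nodes that agree on unmarked nodes. Let $\cB$ be a set of transcripts that includes every transcript passing through a node with $|y-y'|>\delta/(2\lambda\sqrt M)$. Then
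\[
\Pr\nolimits_y[\cB]\le\sqrt{2\Pr\nolimits_{y'}[\cB]} .
\]
\end{lemma}

\begin{proof}
Replace $y$ by $y'$ at each node where $|y-y'|>\delta/(2\lambda\sqrt M)$. This does not change the probability of any transcript outside $\cB$, so it does not change $\Pr_y[\cB]$. We may therefore assume that there are no such nodes.

At a marked node, let $q$ and $p$ be the alarm probabilities under $y$ and $y'$. The log-odds of $q$ exceed those of $p$ by some $x$ with $|x|\le1/(2\sqrt M)$, and so $q-p=q(1-p)(1-e^{-x})$. Let $\eta=1/(2M)$. Since $|x|\le1/2$, we have $(1-e^{-x})^2\le(1.3x)^2\le\eta$. Hence
\[
(1-\eta)\frac{q^2}p+\frac{(1-q)^2}{1-p}
=1+\frac{(q-p)^2}{p(1-p)}-\frac{\eta q^2}p
=1+\frac{q^2}p\Big((1-p)(1-e^{-x})^2-\eta\Big)\le1 .
\]
Let $\Lambda$ be the likelihood ratio of $y$ to $y'$ along the path so far, and let $A$ count the alarms at marked nodes so far. The display shows that $\Lambda^2(1-\eta)^A$ is a supermartingale under $y'$. At the leaves, therefore, $\E_{y'}[\Lambda^2]\le(1-\eta)^{-M}\le2$. Now apply Cauchy--Schwarz to $\Pr_y[\cB]=\E_{y'}[\Lambda\,;\,\cB]$.
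\end{proof}

We apply the lemma first to the block means and then to the matrix $H$. For $\ell\in[L+1]$, let $N_\ell=2^{L+1-\ell}$ and $\eps_\ell=\sqrt{2\lambda N_\ell/m}$. By the choice of $m$,
\begin{equation}\label{eq:eps}
\eps_\ell^2\le\frac{N_\ell\delta^2}{8\lambda^2Q}.
\end{equation}

\begin{claim}[Bias of a block]\label{cl:bias}
Fix $\ell\in[L+1]$. Except with probability $2N_\ell\sqrt{T_0}\,e^{-\lambda/2}$,
\[
|\ip u{Y_\ell-\mu}|\le\eps_\ell\sn u\qquad\text{for all }u\in\cU .
\]
\end{claim}

\begin{proof}
The mechanism uses the block only through $Y_\ell$. We may therefore generate $Y_\ell$ as $\mu+W_1+\dots+W_{N_\ell}$, with independent $W_i\sim\cN(0,\Sigma/(mN_\ell))$. Fix $i$, and let $\cB$ be the event that some $u\in\cU$ satisfies
\[
|\ip u{W_i}|>\sn u\sqrt{2\lambda/(mN_\ell)} .
\]

Compare the true run with a modified run that uses $Y_\ell-W_i$ in place of $Y_\ell$. In the modified run, $\cU$ is independent of $W_i$. So $\cB$ has probability at most $2T_0e^{-\lambda}$ there.

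Now condition on all the data, including the pieces $W_1,\dots,W_{N_\ell}$. The two runs share one tree of transcripts. Their tested values differ only at level $\ell-1$ and, if $\ell\le L$, at level $\ell$. Mark these tests. They raise at most $M=2M_{\ell-1}=2N_\ell Q$ alarms. On a transcript outside $\cB$, the tested values differ by at most
\[
|\ip v{W_i}|\le\sqrt{\frac{2\lambda}{mN_\ell}}\le\frac\delta{2\lambda\sqrt M},
\]
where $v$ is the current query and the last step uses $m\ge16\lambda^3Q/\delta^2$. So Lemma~\ref{lem:stab} applies. Averaging over the data with Jensen's inequality, $\cB$ has probability at most $\sqrt{4T_0e^{-\lambda}}$ in the true run.

The claim follows from a union bound over $i$ and the triangle inequality.
\end{proof}

\begin{claim}[The estimated inner product]\label{cl:geom}
In case (b), except with probability $2P\sqrt{T_0}\,e^{-\lambda/2}$,
\[
u^\top Hu\le\sn u^2\le4\,u^\top Hu\qquad\text{for all }u\in\cU .
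\]
\end{claim}

\begin{proof}
Fix $j\in[P]$, and let $\cB$ be the event that some $u\in\cU$ violates
\begin{equation}\label{eq:Hj}
\sn u^2/(4P)\le u^\top H_ju\le\sn u^2/P .
\end{equation}
Compare the true run with a modified run that uses $H-H_j$ in place of $H$. In the modified run, $\cU$ is independent of $H_j$. For fixed $u$, the quantity $u^\top H_ju$ is $\sn u^2/(32\lambda P)$ times a $\chi^2_{16\lambda}$ variable. By Fact~\ref{fact:tails}, $\cB$ has probability at most $2T_0e^{-\lambda}$ in the modified run.

Condition on the data and mark all tests. They raise at most $M=2M_0$ alarms. By the stopping rule, $\sn{f_\ell}\le1$ for every $\ell$ whenever a test is performed. On a transcript outside $\cB$, Cauchy--Schwarz and \eqref{eq:Hj} therefore give $|v^\top H_jf_\ell|\le1/P$ at every test. So the tested values of the two runs differ by at most $L/P\le\delta/(2\lambda\sqrt M)$.

By Lemma~\ref{lem:stab} and Jensen's inequality, $\cB$ has probability at most $\sqrt{4T_0e^{-\lambda}}$ in the true run. Take a union bound over $j$ and sum \eqref{eq:Hj}.
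\end{proof}

\subsection{Accuracy of the mechanism}\label{sec:acc}

\begin{proof}[Proof of Proposition~\ref{prop:mech}]
The probability that some test is faulty, or that a conclusion of Claim~\ref{cl:bias} or Claim~\ref{cl:geom} fails, is at most
\[
T_0e^{-\lambda}+2(2^{L+1}+P)\sqrt{T_0}\,e^{-\lambda/2},
\]
where $P=0$ in case (a). The quantities $T_0$, $2^L$ and $P/\lambda$ are bounded by a fixed power of $2kKQ/\alpha$, so this is at most $\beta/4$ when $C$ is large. The guesser's guarantee fails with probability at most $\beta/4$.

Assume that none of these failures occurs. Let $\phi=Q^2$ in case (a) and $\phi=4$ in case (b). In both cases $\phi\le Q^2$, and
\[
u^\top Hu\le\sn u^2\le\phi\,u^\top Hu\qquad\text{for all }u\in\cU .
\]

\medskip\noindent\emph{Levels $1,\dots,L$ do not abort.}
Fix $\ell\in[L]$, and let $\Phi(f)=2\ip f{Y_{\ell+1}-Y_\ell}-f^\top Hf$. An alarm at level $\ell$ with sign $b$ increases $\Phi(f_\ell)$ by
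\[
2\delta\,b\ip v{Y_{\ell+1}-Y_\ell-Hf_\ell}-\delta^2v^\top Hv\ \ge\ 2\delta^2-\delta^2=\delta^2 .
\]
After $A$ alarms at this level, Claim~\ref{cl:bias} and $\eps_{\ell+1}\le\eps_\ell$ give
\begin{equation}\label{eq:pot}
A\delta^2\le\Phi(f_\ell)\le4\eps_\ell\sn{f_\ell}-\sn{f_\ell}^2/\phi\le4\phi\eps_\ell^2 .
\end{equation}
By \eqref{eq:eps}, it follows that $A\le QN_\ell/(2\lambda^2)=M_\ell/\lambda^2<M_\ell$.

\medskip\noindent\emph{The run is not stopped.}
This concerns only case (b). The third expression in \eqref{eq:pot} is nonnegative, so $\sn{f_\ell}\le4\phi\eps_\ell\le16\eps_1$ after every update. By \eqref{eq:M0} and $Q\ge\alpha\sqrt K$, we have $N_1/Q=M_0/Q^2\le2/\alpha^2$. Then \eqref{eq:eps} gives $\eps_1\le\delta/(2\alpha)\le1/32$. So $\sn{f_\ell}\le1/2$ throughout.

\medskip\noindent\emph{Level $0$ does not abort.}
When step 1 ends, $|\ip v{Y_{\ell+1}-Y_\ell-Hf_\ell}|\le3\delta$ for every $\ell\in[L]$. These inner products sum to $\ip v{Y_{L+1}}-\hat a$. Moreover, $|\ip v{Y_{L+1}-\mu}|\le\eps_{L+1}\le\delta$. Hence
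\[
|\hat a-\ip v\mu|\le(3L+1)\delta\le\alpha/4 .
\]
An alarm at level $0$ with sign $b$ implies $b(\hat a-a)>\alpha/2$, so the correction is valid. The guesser therefore receives fewer than $K\le M_0$ corrections.

\medskip\noindent\emph{The answers are accurate.}
We have shown that all $k$ queries are answered. When step 2 ends, $|\hat a-a|\le\alpha/2+3\delta$. So $|a-\ip v\mu|\le\alpha/2+3\delta+\alpha/4\le\alpha$.
\end{proof}

\subsection{Construction of the guessers}\label{sec:guess}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
The first guesser uses bisection. Let $R=2\sqrt{k/\beta}$. For each query $v$, it starts from the interval $[\ip v{X_0}-R,\ip v{X_0}+R]$. It proposes the midpoint, and after a correction it keeps the indicated half. If the initial interval contains $\ip v\mu$ and all corrections are valid, then this query receives at most $1+\log_2(4R/\alpha)$ corrections.

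It remains to bound the probability that some initial interval misses. Fix the environment's randomness. Write $X_0=\mu+\Sigma^{1/2}g$ with $g\sim\cN(0,I_d)$, and let $\Pi_t$ be the projector onto the span of $\Sigma^{1/2}v_1,\dots,\Sigma^{1/2}v_t$. The query $v_t$ is a function of the earlier measurements $\ip{\Sigma^{1/2}v_j}g$, $j<t$. Given these measurements, $(I-\Pi_{t-1})g$ is a standard Gaussian on the range of $I-\Pi_{t-1}$. So each query increases $\E\|\Pi_tg\|^2$ by at most one, and $\E\|\Pi_kg\|^2\le k$. By Markov's inequality, $\|\Pi_kg\|\le R$ with probability at least $1-\beta/4$. In that case $|\ip{v_t}{X_0-\mu}|\le\sn{v_t}\|\Pi_kg\|\le R$ for all $t$.

The second guesser uses cutting planes. Let $R=2\sqrt{\kappa d/\beta}$. It maintains one convex body across all queries, initially the ball of radius $R+1$ around $X_0$. It proposes $\ip vc$, where $c$ is the centroid of the body. After a correction $b$, it intersects the body with $\{x:b\ip v{x-c}\ge0\}$.

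Since $\E\|X_0-\mu\|^2\le\kappa d$, with probability at least $1-\beta/4$ the initial body contains the ball of radius $\alpha/4$ around $\mu$. Valid corrections preserve this ball, because $\|v\|\le\sn v\le1$. By Fact~\ref{fact:grun}, each valid correction multiplies the volume by at most $1-1/e$. So the number of corrections before the first invalid one is $O(d\log(4(R+1)/\alpha))$.
\end{proof}

\begin{remark}[Running time]
Apart from the computation of centroids, all our mechanisms use a number of arithmetic operations that is polynomial in $n$, $d$ and $k$. The centroid rule can be replaced by Vaidya's polynomial-time cutting-plane method~\cite{Vai96}, whose number of cuts is also $O(d\log(2\kappa d/\alpha\beta))$.
\end{remark}

\appendix
\section{Standard Results}

\begin{fact}[Gaussian tail bounds~\cite{LM00,DS01}]\label{fact:tails}
Let $x\ge0$.
\begin{enumerate}
\item If $Z\sim\cN(0,1)$, then $\Pr[|Z|>x]\le2e^{-x^2/2}$.
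\item If $Z\sim\chi^2_a$, then each of the events $Z\ge a+2\sqrt{ax}+2x$ and $Z\le a-2\sqrt{ax}$ has probability at most $e^{-x}$. In particular, $\Pr[Z>4a]\le e^{-a/2}$ and $\Pr[Z\notin[a/2,2a]]\le2e^{-a/16}$.
\item Let $W$ be an $a\times b$ matrix with independent standard Gaussian entries. Then $\op W>\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. If $a\ge b$, its least singular value is below $\sqrt a-\sqrt b-x$ with probability at most $e^{-x^2/2}$.
\end{enumerate}
\end{fact}

\begin{fact}[Inverse Wishart mean~\cite{Mui82}]\label{fact:wishart}
If $G\in\R^{n\times r}$ has independent standard Gaussian entries and $r\ge n+2$, then $\E[(GG^\top)^{-1}]=I_n/(r-n-1)$.
\end{fact}

\begin{fact}[Gr\"unbaum~\cite{Gru60}]\label{fact:grun}
A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
\end{fact}

\end{document}
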